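# How the augmented Lagrangian algorithm can globally solve a possibly infeasible nonconvex quadratic problem whose relaxation has a strictly complementary low-rank solution

Claude

*Autonomous unpublished manuscript*

We study the classical augmented Lagrangian algorithm on a nonconvex homogeneous quadratically constrained quadratic problem in an $n\times p$ matrix variable. The problem may be infeasible, and the subproblems are only solved to second-order stationarity. Assume that the semidefinite relaxation, with its constraints shifted as little as possible to make them feasible, has a strictly complementary solution of rank at most $p$. We show that, from any starting point, the constraint violation and the objective tend to their globally optimal values, provided the augmentation parameter is fixed *below* an explicit threshold. The threshold is sharp. In particular, the Burer–Monteiro algorithm with a small parameter needs no more columns than the rank of such a solution, even in the presence of spurious local minimizers. The multipliers converge globally linearly if, moreover, the problem is feasible, its solution set is bounded, and its active constraint gradients are independent at the solutions. Without any rank assumption, but with coercive constraints and any fixed parameter, the iterates can only converge to a global minimizer of the constraint violation.

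**Keywords:** augmented Lagrangian algorithm, Burer–Monteiro factorization, closest feasible problem, global linear convergence, infeasible problem, nonconvex quadratic optimization, second-order stationary point, semidefinite relaxation.

**AMS Subject Classification:** 49M29, 65K05, 90C20, 90C22, 90C26.

## 1 Introduction

The subject of this paper is the *nonconvex quadratic problem*

$$
\begin{cases}\inf_Y\ \langle C,YY^{\mathsf T}\rangle\\ l\leqslant \mathcal A(YY^{\mathsf T})\leqslant u.\end{cases}\tag{1.1}
$$

The unknown is $Y\in\mathbb R^{n\times p}$, with $1\leqslant p<n$. The nonzero linear map $\mathcal A$ is given by $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$, and $C,A_1,\dots,A_m$ are arbitrary symmetric matrices. The bounds may be infinite or equal; they define a nonempty box $[l,u]\subseteq\mathbb R^m$. The constraints may be incompatible.

For $p=1$, this is the general quadratically constrained quadratic problem in homogeneous form. Linear terms can be absorbed by an extra variable whose square is constrained to be one, this constraint being treated like the others. For any $p$, (1.1) is the Burer–Monteiro form [5; 2003] of the *relaxation*

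$$
\inf\,\{\langle C,X\rangle:\ X\succcurlyeq0,\ l\leqslant\mathcal A(X)\leqslant u\}.\tag{1.2}
$$

With an auxiliary variable $y\in[l,u]$ and an *augmentation parameter* $r>0$, the *augmented Lagrangian* (AL) of (1.1) reads

$$
\ell_r(Y,y,\lambda)=\langle C,YY^{\mathsf T}\rangle+\lambda^{\mathsf T}\big(\mathcal A(YY^{\mathsf T})-y\big)+\frac r2\,\|\mathcal A(YY^{\mathsf T})-y\|^2 .\tag{1.3}
$$

The AL algorithm alternates between minimizing this function in $(Y,y)$ and updating $\lambda$. Since $\ell_r$ is a nonconvex quartic, a solver can only be expected to return a point that satisfies the second-order necessary optimality conditions. We ask nothing more of it.

For a *convex* quadratic objective and incompatible linear constraints, Chiche and Gilbert [8; 2016] showed that the AL algorithm solves the *closest feasible problem*: it finds the smallest shift that makes the constraints compatible and minimizes the objective under the shifted constraints. Dai and Zhang [10; 2023] and Andrews, Carpentier, and Taylor [2; 2025] extended this property to general convex problems. These works rest on the identification of the algorithm with the proximal algorithm on the dual function [22; 1976], which fails when the subproblems are only solved locally. For nonconvex problems, the usual conclusion is that cluster points are stationary for the constraint violation [3; 2015]. Such a point tells us neither that the problem is infeasible nor how far from feasibility it is.

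We show that much of the convex theory nevertheless holds for (1.1). Let

$$
\mathcal S:=\{y-\mathcal A(X):\ y\in[l,u],\ X\succcurlyeq0\}
$$

be the convex set of shifts that make the relaxation feasible, and let $\bar s$ be the projection of zero on its closure. The *closest feasible relaxation* is

$$
\bar v:=\inf\,\{\langle C,X\rangle:\ X\succcurlyeq0,\ l\leqslant\mathcal A(X)+\bar s\leqslant u\}.\tag{1.4}
$$

If (1.4) has a solution of rank at most $p$, then $\bar s$ is also the smallest shift that makes (1.1) feasible, and $\bar v$ is the global optimal value of the nonconvex *closest feasible problem*

$$
\inf\,\{\langle C,YY^{\mathsf T}\rangle:\ l\leqslant\mathcal A(YY^{\mathsf T})+\bar s\leqslant u\}.\tag{1.5}
$$

When (1.1) is feasible, $\bar s=0$ and (1.5) is (1.1).

Our main result is theorem 3.3. Suppose that (1.4) has a primal solution $Z$ and a complementary optimal dual slack matrix whose $(p+1)$th smallest eigenvalue $\gamma_{p+1}$ is positive. This is the case if there is a strictly complementary solution of rank at most $p$. Then, for any fixed parameter satisfying

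$$
r\,\|\mathcal A\|^2\,\|Z\|_2<\gamma_{p+1},\tag{1.6}
$$

the shifts generated by the algorithm tend to $\bar s$ and the objective values tend to $\bar v$. The initial multiplier is arbitrary, and an adversary may select the second-order point of each subproblem. The theorem gives a threshold that is at least as large as the one in (1.6), and example 3.4 shows that it is sharp for every $p$.

To our knowledge, this is new even for feasible problems. The general global guarantees for the Burer–Monteiro approach with a fixed number of columns require $p$ to be at least about $\sqrt{2m}$ [6, 4, 9; 2005–2022]. Waldspurger and Waters [25; 2020] proved that this order is needed to exclude spurious second-order points of (1.1), even if the relaxation has a unique solution, of rank one. Smaller values of $p$ are known to suffice for special constraint structures with a well-conditioned dual slack matrix [17, 20; 2024]. For general constraints and $p$ equal to the rank of the solution, the available results require an initialization near a solution. They concern the AL algorithm [11; 2025] and methods using truncated projections [14, 13; 2017–2024]. Other low-memory methods converge globally by working on the convex problem or by letting the rank vary [26, 12, 19; 2021–2024].

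There is no conflict with [25]. The spurious points of (1.1) are still there, but they are not second-order points of the AL when $r$ is small. Increasing $r$, which accelerates the algorithm on convex problems, can therefore trap it on nonconvex ones.

The main theorem is completed as follows.

- If, in addition, the problem is feasible, the solution set is bounded, and the active constraint gradients are independent at the solutions, then the multipliers converge linearly from the first iteration (theorem 3.6).
- If the constraints are coercive (assumption 2.3), the averaged shifts tend to $\bar s$ for every $p$ and every fixed $r$, with no rank assumption (proposition 3.2).
- For coercive constraints, we also obtain results without a dual solution. On an infeasible problem with $\operatorname{rank}\mathcal A^*(\bar s)\geqslant n-p$, any fixed $r$ works (theorem 3.7). If one only knows that all the solutions to (1.4) have rank at most $p$, the iterates are arbitrarily close to them on average when $r$ is small (theorem 3.8).
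- Under the assumption of the main theorem, section 4 treats an unknown threshold, inexact subproblem solutions, and a single-loop version of the algorithm.

The proofs combine two ingredients. The first is the comparison of the multipliers with a reference that drifts along $-\bar s$, which is due to Spingarn [24; 1987] and is central in [8]. The second is lemma 2.7. It shows that the loss of monotonicity caused by a nonglobal subproblem solution is at most a fraction of the complementarity gap of that same point. Its starting point, a test of the Hessian along the smallest singular direction of $Y$, is classical [6, 16, 15; 2005–2020].

### Notation

Matrices are equipped with the trace scalar product $\langle\cdot,\cdot\rangle$. The Euclidean and Frobenius norms are both written $\|\cdot\|$, and so is the induced norm of $\mathcal A$. The spectral norm is $\|\cdot\|_2$. Projectors are orthogonal. The adjoint of $\mathcal A$ is $\mathcal A^*(\mu)=\sum_i\mu_iA_i$, and we set

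$$
S(\mu):=C+\mathcal A^*(\mu),\qquad h(\mu):=\sup\{\mu^{\mathsf T}y:\ y\in[l,u]\}.
$$

The normal cone to $[l,u]$ at $y$ is $N(y)$. The feasible set and the solution set of (1.4) are denoted by $\mathcal F$ and $\mathcal Z$.

### The augmented Lagrangian algorithm with local subproblem solves

> **AL algorithm** to solve (1.1)
>
> Choose $\lambda_0\in\mathbb R^m$. For $k=0,1,2,\dots$
>
> 1. Choose $r_k>0$.
> 2. Find $(Y_{k+1},y_{k+1})$ such that $y_{k+1}$ minimizes $\ell_{r_k}(Y_{k+1},\cdot,\lambda_k)$ on $[l,u]$, and $\ell_{r_k}(\cdot,y_{k+1},\lambda_k)$ has a zero gradient and a positive semidefinite Hessian at $Y_{k+1}$.
> 3. Set $\lambda_{k+1}:=\lambda_k+r_k\big(\mathcal A(Y_{k+1}Y_{k+1}^{\mathsf T})-y_{k+1}\big)$.

Throughout the paper, we write

$$
X_k:=Y_kY_k^{\mathsf T},\qquad s_k:=y_k-\mathcal A(X_k),\qquad S_k:=S(\lambda_k),\qquad t_k:=r_0+\dots+r_{k-1}.
$$

Three remarks are in order.

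1. Any local minimizer of $\ell_{r_k}(\cdot,\cdot,\lambda_k)$ on $\mathbb R^{n\times p}\times[l,u]$ is acceptable in step 2. Our statements concern any sequence that obeys the three steps. Such sequences exist under assumption 2.3, which makes the subproblems coercive.

2. The condition on $y_{k+1}$ and step 3 read
$$
y_{k+1}=P_{[l,u]}\big(\mathcal A(X_{k+1})+\lambda_k/r_k\big),\qquad \lambda_{k+1}=\lambda_k-r_ks_{k+1},\tag{1.7}
$$
where $P_{[l,u]}$ is the projection on the box. They imply that $\lambda_{k+1}\in N(y_{k+1})$.

3. Expanding $\ell_{r_k}$ to second order in $Y$ shows that the conditions on $Y=Y_{k+1}$ are
$$
S_{k+1}Y=0,\qquad \langle S_{k+1},DD^{\mathsf T}\rangle+\frac{r_k}2\,\|\mathcal A(YD^{\mathsf T}+DY^{\mathsf T})\|^2\geqslant0\quad\forall D\in\mathbb R^{n\times p}.\tag{1.8}
$$

## 2 Problem structure

### 2.1 The closest feasible relaxation and its dual

A pair $(X,s)$ is called *admissible* if $X\succcurlyeq0$ and $\mathcal A(X)+s\in[l,u]$. The pairs $(X_k,s_k)$ are admissible. Since $\bar s$ is a projection, every $s\in\mathcal S$ satisfies

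$$
\bar s^{\mathsf T}(s-\bar s)\geqslant0,\qquad\text{hence}\qquad\|s-\bar s\|^2\leqslant\|s\|^2-\|\bar s\|^2.\tag{2.1}
$$

Put $s=y-\mathcal A(X)$ in the first inequality. Letting $X$ go to infinity along a ray, and then taking $X=0$, we get

$$
\bar S:=-\mathcal A^*(\bar s)\succcurlyeq0,\qquad \bar s^{\mathsf T}y\geqslant\|\bar s\|^2\quad\forall y\in[l,u].\tag{2.2}
$$

A nonzero $\bar s$ thus certifies that (1.1) is infeasible, since $\bar s^{\mathsf T}\mathcal A(YY^{\mathsf T})\leqslant0<\bar s^{\mathsf T}y$.

From now on $\mathcal Z\neq\varnothing$; this follows from either of the two assumptions made below. The *dual function* of (1.2) is

$$
\delta(\mu):=\begin{cases}h(\mu)&\text{if }S(\mu)\succcurlyeq0,\\+\infty&\text{otherwise.}\end{cases}
$$

We measure the dual and primal errors in (1.4) by

$$
\eta(\mu):=\bar v-\mu^{\mathsf T}\bar s+\delta(\mu),\qquad g_\mu(X,s):=\langle C,X\rangle-\bar v-\mu^{\mathsf T}(s-\bar s).
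$$

If $\delta(\mu)<\infty$, $(X,s)$ is admissible, and $y=\mathcal A(X)+s$, then

$$
g_\mu(X,s)+\eta(\mu)=\langle S(\mu),X\rangle+\big[h(\mu)-\mu^{\mathsf T}y\big]\geqslant\langle S(\mu),X\rangle\geqslant0.\tag{2.3}
$$

Taking $X\in\mathcal Z$ and $s=\bar s$ shows that $\eta\geqslant0$.

**Assumption 2.1 (low-rank certificate)** There are $Z\in\mathcal Z$ and $\bar\mu\in\mathbb R^m$ such that $\eta(\bar\mu)=0$ and $W:=S(\bar\mu)$ has rank at least $n-p$.

Under this assumption, (2.3) shows that

$$
WX=0\quad\text{and}\quad\bar\mu\in N(\mathcal A(X)+\bar s)\qquad\forall X\in\mathcal Z.\tag{2.4}
$$

All the solutions to (1.4) then have rank at most $p$, and the global solutions to (1.5) are the $Y$ such that $YY^{\mathsf T}\in\mathcal Z$. A *strictly complementary* primal-dual solution [1; 1997], for which $\operatorname{rank}Z+\operatorname{rank}W=n$, satisfies the assumption as soon as $p\geqslant\operatorname{rank}Z$.

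Let $0\leqslant\gamma_1\leqslant\dots\leqslant\gamma_n$ be the eigenvalues of $W$, so that $\gamma_{p+1}>0$. The *threshold* is

$$
\bar r:=\frac1{\|\mathcal A\|^2}\,\max\left(\frac{\gamma_{p+1}}{\|Z\|_2},\ \frac{\gamma_1+\dots+\gamma_{p+1}}{\operatorname{tr}Z}\right),\tag{2.5}
$$

with $\bar r:=+\infty$ if $Z=0$. The second term shows that $\bar r$ grows at least linearly with the number of columns in excess of $\dim\ker W$.

**Lemma 2.2 (optimizing sequences)** *Suppose that $\mathcal Z$ is nonempty and bounded. Let $(X_j,s_j)$ be admissible pairs such that $s_j\to\bar s$ and $\limsup\langle C,X_j\rangle\leqslant\bar v$. Then $\{X_j\}$ is bounded and its cluster points are in $\mathcal Z$.*

*Proof.* If $\{X_j\}$ is unbounded, we may assume that $\|X_j\|\to\infty$ and $X_j/\|X_j\|\to D$. Then $D\succcurlyeq0$, $D\ne0$, $\langle C,D\rangle\leqslant0$, and $\mathcal A(D)$ is a recession direction of $[l,u]$. Hence $\mathcal Z+\mathbb R_+D\subseteq\mathcal Z$, a contradiction. The second claim follows by taking limits. □

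### 2.2 Coercive constraints

The next assumption is not used in the main theorem. It holds, for instance, when the constraints include an upper bound on $\|Y\|$ or on the norm of each row of $Y$.

**Assumption 2.3 (coercive constraints)** There is a $w\in\mathbb R^m$ such that $\mathcal A^*(w)\succcurlyeq I$ and $h(w)<\infty$.

It implies that every admissible pair satisfies

$$
\|X\|\leqslant\operatorname{tr}X\leqslant w^{\mathsf T}\mathcal A(X)\leqslant h(w)+\|w\|\,\|s\|.\tag{2.6}
$$

**Lemma 2.4 (consequences of coercivity)** *Under assumption 2.3, the following properties hold.*

*(i) The sets $\mathcal F$ and $\mathcal Z$ are nonempty and compact.*

*(ii) For every symmetric matrix $C'$,*
$$
\min_{X\in\mathcal F}\langle C',X\rangle=\sup\{\mu^{\mathsf T}\bar s-h(\mu):\ C'+\mathcal A^*(\mu)\succcurlyeq0\}.
$$

*(iii) For every $\varepsilon>0$, there are positive constants $M_0,M_1,M_2$ such that every admissible pair satisfies*
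$$
\operatorname{dist}(X,\mathcal F)\leqslant\varepsilon+M_0\|s-\bar s\|,\tag{2.7}
$$
$$
\operatorname{dist}(X,\mathcal Z)\leqslant\varepsilon+M_1\big(\langle C,X\rangle-\bar v\big)+M_2\|s-\bar s\|.\tag{2.8}
$$

*Proof.* [(i)] By (2.6), $\mathcal S$ is closed and $\mathcal F$ is bounded.

[(ii)] By (2.6) again, the convex function $s\mapsto\inf\{\langle C',X\rangle:(X,s)\text{ admissible}\}$ is proper and lower semicontinuous. It therefore equals its biconjugate [21; theorem 12.2]. Its conjugate at $\mu$ is $h(\mu)$ if $C'+\mathcal A^*(\mu)\succcurlyeq0$, and $+\infty$ otherwise.

[(iii)] If (2.7) fails for every $M_0$, there are admissible pairs with $\operatorname{dist}(X_j,\mathcal F)>\varepsilon+j\|s_j-\bar s\|$. By (2.6), the left-hand side is at most a constant plus $\|w\|\|s_j-\bar s\|$, so that $s_j\to\bar s$. Then $\{X_j\}$ is bounded and has a cluster point in $\mathcal F$, a contradiction.

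Since $\mathcal F$ is compact, there is an $M_1>0$ for which the Lipschitz function $X\mapsto\operatorname{dist}(X,\mathcal Z)-M_1(\langle C,X\rangle-\bar v)$ is at most $\varepsilon/2$ on $\mathcal F$. Inequality (2.8) now follows from (2.7), used with a smaller $\varepsilon$. □

### 2.3 Second-order points of the subproblems

If the subproblems were solved over all $X\succcurlyeq0$, we would have $S_k\succcurlyeq0$. The following definition records what remains of that property.

**Definition 2.5** Let $\rho>0$. A pair $(X,T)$ of symmetric matrices is *$\rho$-complementary* if $TX=0$ and there are a number $\omega\geqslant0$ and a projector $\Pi$ of rank $p$ such that

$$
X\succcurlyeq\omega\Pi\qquad\text{and}\qquad T\succcurlyeq-\rho\,\omega\,(I-\Pi).\tag{2.9}
$$

**Lemma 2.6 (complementarity of the iterates)** *The pair $(X_{k+1},S_{k+1})$ is $\rho$-complementary with $\rho=r_k\|\mathcal A\|^2$.*

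*Proof.* We drop the indices. By (1.8), $SX=0$. Let $\omega$ be the smallest eigenvalue of $Y^{\mathsf T}Y$ and let $v$ be an associated unit eigenvector, so that $\|Yv\|^2=\omega$. Taking $D=zv^{\mathsf T}$ in (1.8) gives

$$
z^{\mathsf T}Sz\geqslant-\frac\rho2\,\big\|(Yv)z^{\mathsf T}+z(Yv)^{\mathsf T}\big\|^2\qquad\forall z\in\mathbb R^n.\tag{2.10}
$$

If $\omega=0$, then $S\succcurlyeq0$ and any $\Pi$ is suitable. Otherwise, let $\Pi$ be the projector on the range of $Y$. It has rank $p$, $X\succcurlyeq\omega\Pi$, and $S\Pi=0$. When $\Pi z=0$, the vectors $z$ and $Yv$ are orthogonal, and the right-hand side of (2.10) equals $-\rho\omega\|z\|^2$. □

The point of (2.9) is that the same $\omega$ occurs in both inequalities. The matrix $T$ can only be very negative if $X$ is large on a whole $p$-dimensional subspace, and it can only be negative in directions that leave this subspace.

**Lemma 2.7 (loss of monotonicity)** *Let $(X,T)$ be $\rho$-complementary and let $Z\succcurlyeq0$.*

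*(i) There holds $\langle T,X-Z\rangle\leqslant\frac\rho p(\operatorname{tr}Z)(\operatorname{tr}X)$.*

*(ii) If $P$ is a projector of rank $p$ with $PZ=Z$, then $\langle T,X-Z\rangle\leqslant\rho\|Z\|_2\langle I-P,X\rangle$.*

*(iii) If $Z$ and $W$ are those of assumption 2.1, then*
$$
\langle T,X-Z\rangle\leqslant\frac{\rho}{\bar r\|\mathcal A\|^2}\,\langle W,X\rangle .
$$

*Proof.* [Preliminaries] From $TX=0$ and (2.9),

$$
\langle T,X-Z\rangle=-\langle T,Z\rangle\leqslant\rho\,\omega\,\langle I-\Pi,Z\rangle.\tag{2.11}
$$

[(i)] Use $\langle I-\Pi,Z\rangle\leqslant\operatorname{tr}Z$ and $p\,\omega\leqslant\operatorname{tr}X$.

[(ii)] The projectors $P$ and $\Pi$ have the same rank, so that

$$
\langle I-\Pi,P\rangle=p-\langle\Pi,P\rangle=\langle I-P,\Pi\rangle .
$$

Since $Z\preccurlyeq\|Z\|_2P$ and $\omega\Pi\preccurlyeq X$, we get

$$
\omega\langle I-\Pi,Z\rangle\leqslant\omega\|Z\|_2\langle I-\Pi,P\rangle=\|Z\|_2\langle I-P,\omega\Pi\rangle\leqslant\|Z\|_2\langle I-P,X\rangle .
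$$

[(iii)] The case $Z=0$ is clear. Otherwise, we prove the inequality for each of the two terms in (2.5).

Let $P$ project on $p$ orthonormal eigenvectors of $W$ associated with $\gamma_1,\dots,\gamma_p$. Its range contains $\ker W$, hence the range of $Z$. Moreover, $W\succcurlyeq\gamma_{p+1}(I-P)$. Point (ii) then gives the inequality for the first term.

Next, set $\Gamma:=\gamma_1+\dots+\gamma_{p+1}$ and let $z$ be a unit vector in $\ker W$; note that $\gamma_1=0$. The eigenvalues of $W+\Gamma zz^{\mathsf T}$ are $\Gamma,\gamma_2,\dots,\gamma_n$, and any $p$ of them add up to at least $\Gamma$. The scalar product of a symmetric matrix with a projector of rank $p$ is at least the sum of its $p$ smallest eigenvalues. Hence $\langle W+\Gamma zz^{\mathsf T},\Pi\rangle\geqslant\Gamma$, that is,

$$
\Gamma\,\langle I-\Pi,zz^{\mathsf T}\rangle\leqslant\langle W,\Pi\rangle .
$$

The matrix $Z/\operatorname{tr}Z$ is a convex combination of such matrices $zz^{\mathsf T}$. Therefore

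$$
\omega\langle I-\Pi,Z\rangle\leqslant\frac{\operatorname{tr}Z}{\Gamma}\langle W,\omega\Pi\rangle\leqslant\frac{\operatorname{tr}Z}{\Gamma}\langle W,X\rangle,
$$

and (2.11) gives the inequality for the second term. □

The last lemma of this section identifies a situation in which a local solve yields an exact proximal step on $\delta$.

**Lemma 2.8 (exact steps)** *Let $k\geqslant1$. If $S_k$ has at least $n-p$ positive eigenvalues, then $S_k\succcurlyeq0$ and $s_k\in\partial\delta(\lambda_k)$. If the same is true of $S_{k+1}$, then $\|s_{k+1}\|\leqslant\|s_k\|$.*

*Proof.* Apply lemma 2.6. If $\omega=0$, then $S_k\succcurlyeq0$. Otherwise $X_k$ has rank $p$, so that the remaining $p$ eigenvalues of $S_k$ vanish, and again $S_k\succcurlyeq0$. For any $\mu$ with $\delta(\mu)<\infty$,

$$
\delta(\mu)-\mu^{\mathsf T}s_k\geqslant\mu^{\mathsf T}\mathcal A(X_k)=\langle S(\mu),X_k\rangle-\langle C,X_k\rangle\geqslant-\langle C,X_k\rangle .
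$$

Both inequalities are equalities at $\mu=\lambda_k$, so that $s_k\in\partial\delta(\lambda_k)$. For the last claim, the monotonicity of $\partial\delta$ and (1.7) give $(s_k-s_{k+1})^{\mathsf T}s_{k+1}\geqslant0$. □

## 3 Global convergence

We remove the expected drift from the multipliers by setting

$$
e_k:=s_k-\bar s,\qquad\tilde\lambda_k:=\lambda_k+t_k\bar s,\qquad\text{so that}\qquad\tilde\lambda_{k+1}=\tilde\lambda_k-r_ke_{k+1}.
$$

### 3.1 Convergence without a rank assumption

The following estimates do not use (1.8), which will let us apply them again in section 4.

**Lemma 3.1 (basic inequalities)** *Let $Z\in\mathcal Z$, let $X_{k+1}\succcurlyeq0$ be arbitrary, and let $y_{k+1}$ and $\lambda_{k+1}$ be given by (1.7). Then*

$$
\langle C,X_{k+1}\rangle-\bar v\leqslant\langle S_{k+1},X_{k+1}-Z\rangle+\tilde\lambda_{k+1}^{\mathsf T}e_{k+1},\tag{3.1}
$$

*and, for every $\mu\in\mathbb R^m$,*

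$$
\begin{aligned}\|\tilde\lambda_{k+1}-\mu\|^2+r_k^2\|e_{k+1}\|^2&+2r_k\,g_\mu(X_{k+1},s_{k+1})\\&\leqslant\|\tilde\lambda_k-\mu\|^2+2r_k\langle S_{k+1},X_{k+1}-Z\rangle.\end{aligned}\tag{3.2}
$$

*Proof.* Let $z:=\mathcal A(Z)+\bar s\in[l,u]$. Since $\mathcal A(X_{k+1}-Z)=(y_{k+1}-z)-e_{k+1}$,

$$
\langle C,X_{k+1}-Z\rangle=\langle S_{k+1},X_{k+1}-Z\rangle-\lambda_{k+1}^{\mathsf T}(y_{k+1}-z)+\lambda_{k+1}^{\mathsf T}e_{k+1}.
$$

Now $\lambda_{k+1}^{\mathsf T}(y_{k+1}-z)\geqslant0$ because $\lambda_{k+1}\in N(y_{k+1})$, and $\bar s^{\mathsf T}e_{k+1}\geqslant0$ by (2.1). This proves (3.1). To get (3.2), subtract $\mu^{\mathsf T}e_{k+1}$ from both sides of (3.1), multiply by $2r_k$, and use

$$
\|\tilde\lambda_k-\mu\|^2=\|\tilde\lambda_{k+1}-\mu\|^2+r_k^2\|e_{k+1}\|^2+2r_k(\tilde\lambda_{k+1}-\mu)^{\mathsf T}e_{k+1}.\qquad\square
$$

We first consider the averages

$$
\hat X_k:=\frac1{t_k}\sum_{i=0}^{k-1}r_iX_{i+1},\qquad\hat s_k:=\frac1{t_k}\sum_{i=0}^{k-1}r_is_{i+1}.
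$$

**Proposition 3.2 (convergence of the averages)** *Suppose that assumption 2.3 holds, that $r_k\leqslant r_+$ for all $k$, and that $t_k\to\infty$. Let $Z\in\mathcal Z$. Then*

*(i) $\|\tilde\lambda_k\|=O(\sqrt{t_k})$, so that $\hat s_k\to\bar s$ and $\lambda_k/t_k\to-\bar s$, both with an error $O(t_k^{-1/2})$;*

*(ii) $\{\hat X_k\}$ is bounded, and each of its cluster points $\hat X$ is in $\mathcal F$ and satisfies*
$$
\langle C,\hat X\rangle\leqslant\bar v+\frac{r_+\|\mathcal A\|^2}{p}(\operatorname{tr}Z)(\operatorname{tr}\hat X);
$$

*(iii) if $\{Y_k\}$ converges, its limit globally minimizes $Y\mapsto\operatorname{dist}(\mathcal A(YY^{\mathsf T}),[l,u])$.*

*Proof.* Set $\kappa:=r_+\|\mathcal A\|^2\operatorname{tr}Z/p$. By lemmas 2.6 and 2.7 (i), $\langle S_k,X_k-Z\rangle\leqslant\kappa\operatorname{tr}X_k$ for $k\geqslant1$.

[(i)] Let $\mu$ be a positive multiple of $w$, large enough to have $S(\mu)\succcurlyeq\kappa I$. By (2.3), $g_\mu(X_k,s_k)\geqslant\kappa\operatorname{tr}X_k-\eta(\mu)$. Summing (3.2) gives

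$$
\|\tilde\lambda_k-\mu\|^2\leqslant\|\lambda_0-\mu\|^2+2t_k\,\eta(\mu).
$$

It remains to note that $\hat s_k-\bar s=(\lambda_0-\tilde\lambda_k)/t_k$ and $\lambda_k/t_k+\bar s=\tilde\lambda_k/t_k$.

[(ii)] The pairs $(\hat X_k,\hat s_k)$ are admissible. By (2.6) and (i), $\{\hat X_k\}$ is bounded and its cluster points are in $\mathcal F$. Summing (3.2) with $\mu=0$ gives

$$
\langle C,\hat X_k\rangle-\bar v\leqslant\frac{\|\lambda_0\|^2}{2t_k}+\kappa\operatorname{tr}\hat X_k .
$$

[(iii)] If $Y_k\to\bar Y$, then $\hat X_k\to\bar Y\bar Y^{\mathsf T}$, which is in $\mathcal F$ by (ii). The violation at $\bar Y$ is thus at most $\|\bar s\|$, and no $Y$ has a smaller one. □

Point (iii) does not say that the iterates converge. It says that they cannot converge to a point that minimizes the violation only locally. In particular, they cannot converge to an infeasible point of a feasible problem. The factor $1/p$ in (ii) is reminiscent of the bound of [18; 2017] for Max-Cut constraints.

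### 3.2 Convergence to a global solution

We now turn to the iterates themselves and state the principal theorem of the paper.

**Theorem 3.3 (global convergence)** *Suppose that assumption 2.1 holds, define $\bar r$ by (2.5), and set $g_k:=g_{\bar\mu}(X_k,s_k)\geqslant0$. For any $\lambda_0$, any choice of the points in step 2, and all $k\geqslant0$,*

$$
\|\tilde\lambda_{k+1}-\bar\mu\|^2+r_k^2\,\|s_{k+1}-\bar s\|^2+2r_k\Big(1-\frac{r_k}{\bar r}\Big)g_{k+1}\leqslant\|\tilde\lambda_k-\bar\mu\|^2.\tag{3.3}
$$

*If the parameters $r_k$ stay in a compact subset of $]0,\bar r[$, then*

*(i) $s_k\to\bar s$ and $\langle C,Y_kY_k^{\mathsf T}\rangle\to\bar v$;*

*(ii) every cluster point of $\{Y_k\}$ is a global solution to (1.5), and $\{Y_k\}$ is bounded if $\mathcal Z$ is bounded;*

*(iii) when $r_k\equiv r$, there holds for all $k\geqslant1$*
$$
\min_{1\leqslant i\leqslant k}\Big[r\|s_i-\bar s\|^2+2\Big(1-\frac r{\bar r}\Big)g_i\Big]\leqslant\frac{\|\lambda_0-\bar\mu\|^2}{r\,k}.
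$$

*Proof.* Since $\eta(\bar\mu)=0$, (2.3) gives $g_k\geqslant\langle W,X_k\rangle\geqslant0$. By lemmas 2.6 and 2.7 (iii),

$$
\langle S_{k+1},X_{k+1}-Z\rangle\leqslant\frac{r_k}{\bar r}\langle W,X_{k+1}\rangle\leqslant\frac{r_k}{\bar r}\,g_{k+1}.
$$

Inserting this in (3.2) with $\mu=\bar\mu$ yields (3.3).

[(i), (iii)] Summing (3.3) gives (iii) and shows that $\sum_k(\|e_k\|^2+g_k)<\infty$. Point (i) follows, because $\langle C,X_k\rangle-\bar v=g_k+\bar\mu^{\mathsf T}e_k$.

[(ii)] By (i), a cluster point is feasible for (1.5) and has the objective value $\bar v$. Boundedness follows from lemma 2.2. □

The strict inequality $r_k<\bar r$ cannot be relaxed, whatever the value of $p$.

**Example 3.4 (sharpness of the threshold)** Let $n=p+1$ and $C=\operatorname{Diag}(0,1,\dots,1)$, and take the equality constraints

$$
\frac{\operatorname{tr}X}{\sqrt n}=\frac1{\sqrt n},\qquad\sqrt2\,X_{ij}=0\quad(i<j).
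$$

The constraint matrices are orthonormal, so that $\|\mathcal A\|=1$. Assumption 2.1 holds with $Z=\operatorname{Diag}(1,0,\dots,0)$, $\bar\mu=0$, and $W=C$. Hence $\bar v=0$ and $\bar r=p$. Consider

$$
Y=\frac1{\sqrt p}\begin{pmatrix}0\\I_p\end{pmatrix},\qquad\lambda_0=(-\sqrt n,0,\dots,0).
$$

This $Y$ is feasible and has the objective value $1$. Moreover, $S(\lambda_0)=-Z$, so that $S(\lambda_0)Y=0$. If $d$ denotes the first row of $D$, the quadratic form in (1.8) is at least $(r_k/p-1)\|d\|^2$. Therefore, when $r_k\geqslant\bar r$ for all $k$, the algorithm may stay at $(Y,\lambda_0)$ forever.

For $p=1$, the quadratic form is $(r_k-1)D_1^2+r_kD_2^2$. The nonoptimal point $Y$ is then a strict local minimizer of the subproblem as soon as $r_k>\bar r$. □

As an illustration of theorem 3.3, take the Max-Cut constraints $\operatorname{diag}(X)=\mathbf 1$ and suppose that $xx^{\mathsf T}$ solves the relaxation, with $x\in\{\pm1\}^n$. Then $C=W-\operatorname{Diag}(\bar\mu)$, where $W\succcurlyeq0$ and $Wx=0$. Since $C$ depends linearly and bijectively on $(W,\bar\mu)$ with $Wx=0$, almost all such cost matrices have $\gamma_2>0$. For these, the algorithm with a *single* column and any fixed $r<\gamma_2/n$ gives $Y_kY_k^{\mathsf T}\to xx^{\mathsf T}$. Yet each of the $2^n$ sign vectors is a local minimizer of (1.1).

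### 3.3 Linear convergence

We call problem (1.1) *regular* if it is feasible, $\mathcal Z$ is bounded, and, at each global solution $\bar Y$, the matrices $A_i\bar Y$ associated with the active constraints are linearly independent. For such problems, the next lemma plays the role of the quasi-global error bound of [8].

**Lemma 3.5 (quasi-global error bound)** *Suppose that assumption 2.1 holds and that (1.1) is regular. For every $\beta>0$, there is an $L>0$ with the following property. If $y\in[l,u]$, $\lambda\in N(y)$, $S(\lambda)Y=0$, and $\|\lambda-\bar\mu\|\leqslant\beta$, then*

$$
\|\lambda-\bar\mu\|^2\leqslant L^2\big(\|s\|^2+g_{\bar\mu}(X,s)\big),\qquad\text{where }X=YY^{\mathsf T},\ s=y-\mathcal A(X).
$$

*Proof.* Otherwise, there are triples $(Y_j,y_j,\lambda_j)$ that satisfy the hypotheses and

$$
\|s_j\|^2+g_{\bar\mu}(X_j,s_j)<\|\lambda_j-\bar\mu\|^2/j^2\leqslant\beta^2/j^2.
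$$

Then $s_j\to0=\bar s$ and $\langle C,X_j\rangle\to\bar v$. By lemma 2.2, we may assume that $Y_j$ tends to a global solution $\bar Y$, so that $y_j\to\mathcal A(\bar Y\bar Y^{\mathsf T})$. We may also assume that $\nu_j:=(\lambda_j-\bar\mu)/\|\lambda_j-\bar\mu\|$ tends to a unit vector $\nu$.

Consider a constraint that is inactive at $\bar Y$. The corresponding component of $\lambda_j$ vanishes for large $j$, and that of $\bar\mu$ vanishes by (2.4). Hence $\nu$ is supported on the active constraints. Furthermore, $\mathcal A^*(\lambda_j-\bar\mu)Y_j=-WY_j$ and

$$
\|WY_j\|^2\leqslant\|W\|_2\langle W,X_j\rangle\leqslant\|W\|_2\,g_{\bar\mu}(X_j,s_j)\leqslant\|W\|_2\,\|\lambda_j-\bar\mu\|^2/j^2.
$$

Thus $\mathcal A^*(\nu)\bar Y=0$, which contradicts linear independence. □

**Theorem 3.6 (global linear convergence)** *Suppose that assumption 2.1 holds and that (1.1) is regular. For every $\beta>0$, there is an $L>0$ such that, if $\|\lambda_0-\bar\mu\|\leqslant\beta$ and $r_k<\bar r$ for all $k$, then*

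$$
\forall k\geqslant0:\qquad\|\lambda_{k+1}-\bar\mu\|^2\leqslant\frac{L^2}{L^2+\min\big(r_k^2,\ 2r_k(1-r_k/\bar r)\big)}\,\|\lambda_k-\bar\mu\|^2.\tag{3.4}
$$

*Proof.* Here $\tilde\lambda_k=\lambda_k$. By (3.3), $\|\lambda_k-\bar\mu\|\leqslant\beta$ for all $k$. Apply lemma 3.5 to $(Y_{k+1},y_{k+1},\lambda_{k+1})$ and insert the result in (3.3). □

For a fixed $r<\bar r$, inequality (3.3) bounds $\|s_{k+1}\|^2$ and $g_{k+1}$ by multiples of $\|\lambda_k-\bar\mu\|^2$. The violation and the objective error therefore decay geometrically too.

### 3.4 Convergence without a dual solution

When $\bar s\neq0$, problem (1.4) has no positive definite feasible point and may have no dual solution. On the other hand, the divergence of the multipliers is then helpful: it can create an arbitrarily large spectral gap in $S_k$, so that no threshold is needed.

**Theorem 3.7 (infeasible problems, no threshold)** *Suppose that assumption 2.3 holds and that the matrix $\bar S$ in (2.2) has rank at least $n-p$. Let the parameters $r_k$ stay in a compact subset of $]0,\infty[$. Then $\|s_k-\bar s\|=o(k^{-1/2})$, the sequence $\{Y_k\}$ is bounded, and its cluster points are global solutions to (1.5).*

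*Proof.* By proposition 3.2 (i), $S_k/t_k\to\bar S$. For large $k$, the matrix $S_k$ therefore has at least $n-p$ positive eigenvalues, and lemma 2.8 applies. In particular, $\|s_k\|$ is eventually nonincreasing and $s_k-\bar s\in\partial\eta(\lambda_k)$. Hence, for large $k$,

$$
\eta(\lambda_k)-\eta(\lambda_{k+1})\geqslant r_k(s_{k+1}-\bar s)^{\mathsf T}s_{k+1}\geqslant\frac{r_k}2\big(\|s_{k+1}\|^2-\|\bar s\|^2\big).
$$

Since $\eta\geqslant0$, the nonnegative numbers $\|s_k\|^2-\|\bar s\|^2$ are summable. As they are eventually nonincreasing, they are $o(1/k)$. By (2.1), $\|e_k\|=o(k^{-1/2})$.

Let $Z\in\mathcal Z$. For large $k$, $\langle S_k,X_k-Z\rangle=-\langle S_k,Z\rangle\leqslant0$. By (3.1) and proposition 3.2 (i),

$$
\langle C,X_k\rangle-\bar v\leqslant\|\tilde\lambda_k\|\,\|e_k\|=O(k^{1/2})\,o(k^{-1/2})\to0 .
$$

Lemma 2.2 concludes the proof. □

The next result makes no assumption on any dual matrix. In return, its conclusion is only about averaged distances. For a real sequence $\{a_k\}$, we write $\operatorname{av}(a_k):=\limsup_{j\to\infty}\frac1j\sum_{k=1}^ja_k$.

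**Theorem 3.8 (primal rank conditions)** *Suppose that assumption 2.3 holds and that $r_k\equiv r$.*

*(i) If every matrix in $\mathcal Z$ has rank at most $p$, then for every $\varepsilon>0$ there is an $r_\varepsilon>0$, independent of $\lambda_0$, such that $\operatorname{av}(\operatorname{dist}(X_k,\mathcal Z))\leqslant\varepsilon$ whenever $r\leqslant r_\varepsilon$.*

*(ii) If every matrix in $\mathcal F$ has rank at most $p$, then $\operatorname{av}(\operatorname{dist}(X_k,\mathcal Z))=0$ for every $r>0$.*

*Proof.* [Preliminaries] In a convex set of positive semidefinite matrices, the range of an element of maximal rank contains the ranges of all the others. There is thus a projector $P$ of rank $p$ such that $PX=X$ for all $X\in\mathcal Z$ in case (i), and for all $X\in\mathcal F$ in case (ii). Fix $Z\in\mathcal Z$ and set $\theta:=r\|\mathcal A\|^2\|Z\|_2$. By lemmas 2.6 and 2.7 (ii),

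$$
\langle S_k,X_k-Z\rangle\leqslant\theta\,\langle I-P,X_k\rangle.\tag{3.5}
$$

Let $Z_r$ minimize $\langle C-\theta(I-P),\cdot\rangle$ on $\mathcal F$, and set $a(r):=\langle I-P,Z_r\rangle$. The minimal value is at least $\bar v-\theta a(r)$. By lemma 2.4 (ii), for every $\varepsilon'>0$ there is a $\mu$ with

$$
S(\mu)\succcurlyeq\theta(I-P)\qquad\text{and}\qquad\eta(\mu)\leqslant\theta a(r)+\varepsilon'.
$$

For this $\mu$, (2.3), (3.2), and (3.5) give

$$
\|\tilde\lambda_{k+1}-\mu\|^2+r^2\|e_{k+1}\|^2\leqslant\|\tilde\lambda_k-\mu\|^2+2r\,\eta(\mu).
$$

Averaging and letting $\varepsilon'\to0$, we obtain

$$
\operatorname{av}(\|e_k\|^2)\leqslant2\|\mathcal A\|^2\|Z\|_2\,a(r).\tag{3.6}
$$

Similarly, (3.2) with $\mu=0$ and (3.5) give

$$
\operatorname{av}\big(\langle C,X_k\rangle-\bar v\big)\leqslant\theta\operatorname{av}\big(\langle I-P,X_k\rangle\big).\tag{3.7}
$$

[(i)] Comparing $Z_r$ with $Z$ shows that $\langle C,Z_r\rangle\leqslant\bar v+\theta a(r)$, and $a(r)$ is bounded because $\mathcal F$ is compact. As $r\to0$, the cluster points of $Z_r$ are therefore in $\mathcal Z$, so that $a(r)\to0$. By (3.6), $\operatorname{av}(\|e_k\|)\to0$. By (2.6), the right-hand side of (3.7) is then $O(r)$. These bounds do not depend on the run. It remains to average (2.8), written with $\varepsilon/2$.

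[(ii)] Here $a(r)=0$, so that $\operatorname{av}(\|e_k\|)=0$ by (3.6), and $\operatorname{av}(\operatorname{dist}(X_k,\mathcal F))=0$ by (2.7). Since $\langle I-P,\cdot\rangle$ vanishes on $\mathcal F$, the right-hand side of (3.7) is zero. Average (2.8) and let $\varepsilon\to0$. □

With $C=0$ and $l=u=b$, point (ii) is a statement about the nonconvex least-squares problem $\min_Y\|\mathcal A(YY^{\mathsf T})-b\|$. For coercive $\mathcal A$, the algorithm solves it globally, in the averaged sense and with any $r$, whenever all the positive semidefinite least-squares solutions have rank at most $p$. No restricted isometry property is required.

## 4 The revised AL algorithm

### 4.1 Augmentation parameters and tolerances

The threshold $\bar r$ is not known while the algorithm runs. A simple remedy is to decrease the parameter slowly, for example with $r_k=r_0/\sqrt{k+1}$.

**Proposition 4.1 (unknown threshold)** *Suppose that assumption 2.1 holds, that $r_k\to0$, and that $\sum_kr_k^2=\infty$. Then $s_k\to\bar s$ and $\langle C,X_k\rangle\to\bar v$ along a subsequence. If (1.1) is regular, this holds for the whole sequence, and $\lambda_k\to\bar\mu$.*

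*Proof.* Discarding finitely many iterations, we may assume that $r_k\leqslant\min(1,\bar r/2)$. Then $2r_k(1-r_k/\bar r)\geqslant r_k^2$, and (3.3) gives $\sum_kr_k^2(\|e_{k+1}\|^2+g_{k+1})<\infty$. This proves the first claim.

If (1.1) is regular, (3.4) and $\sum_kr_k^2=\infty$ imply that $\lambda_k\to\bar\mu$. Then $S_k\to W$, and lemma 2.8 applies for large $k$. Hence $\|s_k\|$ is eventually nonincreasing, and it tends to zero by the first claim. Finally, (3.1) and $S_k\succcurlyeq0$ give $0\leqslant g_k\leqslant(\lambda_k-\bar\mu)^{\mathsf T}s_k\to0$. □

Conditions (1.8) need not be met exactly either. Given $\varepsilon_k\in\,]0,1]$, keep (1.7) and require only that $Y=Y_{k+1}$ satisfy

$$
\begin{gathered}(1+\|Y\|)\,\|S_{k+1}Y\|\leqslant\varepsilon_k^{3/2},\\ \langle S_{k+1},DD^{\mathsf T}\rangle+\frac{r_k}2\|\mathcal A(YD^{\mathsf T}+DY^{\mathsf T})\|^2\geqslant-\varepsilon_k\|D\|^2\qquad\forall D.\end{gathered}\tag{4.1}
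$$

**Proposition 4.2 (inexact second-order points)** *Suppose that assumption 2.1 holds and that (1.8) is replaced by (4.1). Then (3.3) holds with*

$$
2r_k\,\varepsilon_k\big[1+(3+2r_k\|\mathcal A\|^2)\operatorname{tr}Z\big]
$$

*added to its right-hand side. Consequently, points (i) and (ii) of theorem 3.3 remain true if the $r_k$ stay in a compact subset of $]0,\bar r[$ and $\sum_k\varepsilon_k<\infty$.*

*Proof.* We use the notation of the proof of lemma 2.6. First, $\langle S,X\rangle=\langle SY,Y\rangle\leqslant\varepsilon$. Next, (2.10) holds with $-\varepsilon\|z\|^2$ added to its right-hand side. We distinguish two cases.

- If $\omega<\varepsilon$, that inequality gives $S\succcurlyeq-(2\rho\omega+\varepsilon)I$. Hence $-\langle S,Z\rangle\leqslant(2\rho+1)\varepsilon\operatorname{tr}Z$.
- If $\omega\geqslant\varepsilon$, let $\Pi$ project on the range of $Y$ and set $T:=(I-\Pi)(S+\varepsilon I)(I-\Pi)$. The pair $(X,T)$ is $\rho$-complementary. Moreover, $\|S\Pi\|_2\leqslant\|SY\|/\sqrt\omega\leqslant\varepsilon$, so that $\|S-T\|_2\leqslant3\varepsilon$. By lemma 2.7 (iii), $-\langle S,Z\rangle\leqslant(r/\bar r)\langle W,X\rangle+3\varepsilon\operatorname{tr}Z$.

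In both cases,

$$
\langle S,X-Z\rangle\leqslant\frac r{\bar r}\langle W,X\rangle+\varepsilon\big[1+(3+2\rho)\operatorname{tr}Z\big].
$$

The rest of the proof of theorem 3.3 is unchanged. □

### 4.2 A single-loop algorithm

The proof of theorem 3.3 uses the subproblems only through definition 2.5. Truncated eigenvalue decompositions also produce complementary pairs, which makes it possible to replace each subproblem by one projected gradient step.

Let $M$ be a symmetric matrix with eigenvalues $m_1\geqslant\dots\geqslant m_n$ and orthonormal eigenvectors $q_1,\dots,q_n$, ties being broken arbitrarily. We set $[M]_p:=\sum_{i\leqslant p}\max(m_i,0)\,q_iq_i^{\mathsf T}$.

> **Single-loop AL algorithm** to solve (1.1)
>
> Choose $r>0$, $c\in\,]0,1[$, $\lambda_0\in\mathbb R^m$, and $X_0=Y_0Y_0^{\mathsf T}$. Set $s_0:=0$ and $\tau:=c/(r\|\mathcal A\|^2)$. For $k=0,1,2,\dots$
>
> 1. Compute $X_{k+1}=Y_{k+1}Y_{k+1}^{\mathsf T}:=\big[X_k-\tau S(\lambda_k-rs_k)\big]_p$.
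> 2. Compute $y_{k+1}$, $s_{k+1}$, and $\lambda_{k+1}$ by (1.7), with $r_k=r$.

An iteration requires $p$ leading eigenpairs of a matrix that need not be formed, and the iterates occupy $O(np+m)$ numbers. The scheme is the method of Chambolle and Pock [7; 2011] with a truncated projection on the semidefinite cone. That truncation is used in [23; 2022], where the rank is increased until the truncation error is small. The next theorem shows that the rank can stay fixed, however large this error is along the way.

**Theorem 4.3 (global convergence of the single-loop algorithm)** *Suppose that assumption 2.1 holds and that $r<c\,\bar r$. Then, from any starting point, the single-loop algorithm satisfies points (i) and (ii) of theorem 3.3, and*

$$
\min_{1\leqslant i\leqslant k}\big(\|s_i-\bar s\|^2+g_i\big)=O(1/k).
$$

*Proof.* Let $M:=X_k-\tau S(\lambda_k-rs_k)$ and $T:=(X_{k+1}-M)/\tau$. The eigenvalues of $T$ are $\max(-m_i,0)/\tau$ for $i\leqslant p$, and $-m_i/\tau$ for $i>p$. Hence $(X_{k+1},T)$ is $(1/\tau)$-complementary, with $\omega=\max(m_p,0)$ and $\Pi=\sum_{i\leqslant p}q_iq_i^{\mathsf T}$. Set $E_k:=X_k-Z$. By lemma 2.7 (iii) and (2.3),

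$$
\langle T,E_{k+1}\rangle\leqslant\frac r{c\,\bar r}\,g_{k+1}.\tag{4.2}
$$

By Young's inequality and the definition of $\tau$, every vector $e$ and symmetric matrix $E$ satisfy

$$
2r^2\,|e^{\mathsf T}\mathcal A(E)|\leqslant\frac r\tau\|E\|^2+c\,r^2\|e\|^2.\tag{4.3}
$$

In particular,

$$
Q_k:=\frac r\tau\|E_k\|^2+2r^2e_k^{\mathsf T}\mathcal A(E_k)+c\,r^2\|e_k\|^2\geqslant0 .
$$

With $\Delta:=E_{k+1}-E_k$, the definition of $T$ reads $S_{k+1}=T-\Delta/\tau-r\mathcal A^*(e_{k+1}-e_k)$. Therefore

$$
\begin{aligned}2r\langle S_{k+1}-T,E_{k+1}\rangle&=\frac r\tau\big(\|E_k\|^2-\|E_{k+1}\|^2-\|\Delta\|^2\big)\\&\quad+2r^2\big(e_k^{\mathsf T}\mathcal A(E_k)-e_{k+1}^{\mathsf T}\mathcal A(E_{k+1})+e_k^{\mathsf T}\mathcal A(\Delta)\big)\\&\leqslant Q_k-Q_{k+1}+c\,r^2\|e_{k+1}\|^2,\end{aligned}
$$

where (4.3) has been applied to $e_k$ and $\Delta$. Insert this estimate and (4.2) in (3.2) with $\mu=\bar\mu$. For $V_k:=\|\tilde\lambda_k-\bar\mu\|^2+Q_k\geqslant0$, we obtain

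$$
V_{k+1}+(1-c)\,r^2\|e_{k+1}\|^2+2r\Big(1-\frac r{c\,\bar r}\Big)g_{k+1}\leqslant V_k .
$$

The conclusions follow by summation, as in theorem 3.3. □

Since $c$ may be taken arbitrarily close to one, every $r<\bar r$ is allowed.

## 5 Perspectives

A small augmentation parameter secures global optimality, whereas a large one gives fast local convergence. Proposition 4.1 only addresses the first goal. The positivity of $S_k$ can be tested and reveals an exact proximal step, so it is a natural basis for a rule that moves $r_k$ in both directions. We have not analyzed such a rule.

Our linear rate concerns regular feasible problems and the algorithm of section 1. For infeasible problems and for the single-loop algorithm, we have only proved sublinear bounds. We also do not know whether the averages in theorem 3.8 can be replaced by limits.

Finally, the main argument needs little more than a bound of the loss of monotonicity by a fraction of the complementarity gap. It would be interesting to find other nonconvex problems with an exact convex relaxation for which second-order points satisfy such a bound. Polynomial problems of higher degree are a natural test case.
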